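# Sample-based detectability at arbitrarily low sampling rates for analytic systems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few measurements are needed to estimate the state of a detectable nonlinear discrete-time system. The state and input sets are compact, a nominal input is known, and sampling is self-triggered, so the sensor is never read between samples. For real analytic systems on semialgebraic sets, we prove that incremental input/output-to-state stability (i-IOSS) is equivalent to sample-based i-IOSS, and to the existence of a robustly stable estimator, at every positive average sampling rate. The rate bound holds for all inputs and disturbances. For exponentially i-IOSS systems with Lipschitz derivatives, on a state set that is the closure of its interior, $O(\log N)$ samples in every $N$ consecutive steps suffice, and this order is optimal for the class. Examples show that no rate below one can be guaranteed with a fixed schedule, for $C^\infty$ i-IOSS systems, or for Lipschitz exponentially i-IOSS systems.

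## I. Introduction

Feedback control and monitoring rely on state estimates, and in many applications each measurement has a price. A hormone concentration is known only when blood is drawn, and a battery-powered sensor spends energy whenever it wakes up. The number of measurements is then limited, while their timing is largely up to the designer. This raises the question of how few measurements a detectable system needs, and when they should be taken.

For linear systems, irregular sampling sets that preserve observability are described in [2], [3], and sample counts for bounded-error reconstruction are given in [4]. For generic smooth systems and for analytic parametric models, finitely many suitably chosen measurements identify the initial state or the parameters [5], [6]. These nonlinear results do not provide error bounds that are uniform in time and in the input.

Such bounds are usually derived from incremental input/output-to-state stability (i-IOSS) [7], [8]. Krauss, Lopez and Müller [1] introduced sample-based i-IOSS and showed that it follows from i-IOSS if the missing outputs are bounded in terms of the measured ones. They left open how to find sampling schemes with this property for classes of nonlinear systems, and suggested using the property as a trigger. Event-triggered nonlinear estimators are available [9], [10], but they monitor the output at all times and save only transmissions. Moreover, [9] gives practical stability, and the stability theorem of [10] assumes exponential i-IOSS and does not bound the number of transmissions.

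In this paper, we consider self-triggered sampling on compact state and input sets. The decision to measure uses only the nominal input and earlier samples. The budget of measurements must be respected whatever the disturbances are.

Our contributions are the following. First, every real analytic system on compact semialgebraic sets admits a rule of arbitrarily low average rate under which each skipped output is robustly determined by the available data (Theorem 1). No detectability is needed for this. For these systems, i-IOSS is therefore equivalent to sample-based i-IOSS, and to robust state estimation, at every positive rate (Theorem 2). Arbitrary inputs and arbitrary comparison functions are allowed. Second, for exponentially i-IOSS systems with Lipschitz derivatives, on a set that is the closure of its interior, $O(\log N)$ samples in any $N$ consecutive steps suffice (Theorem 3). Some systems in this class need that many (Theorem 4). Third, we show by examples that neither the adaptivity of the schedule nor the regularity assumptions can be dropped.

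Section II fixes the setting. Section III treats analytic systems, and Section IV treats exponential detectability. Section V contains the examples, and Section VI concludes.

## II. Preliminaries and Setup

Consider the system

$$x(t+1)=f(x(t),w(t)),\qquad y(t)=h(x(t))+v(t). \tag{1}$$

The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb W\subset\mathbb R^q$ are compact, and $f:\mathbb X\times\mathbb W\to\mathbb X$ and $h:\mathbb X\to\mathbb R^p$ are continuous. The noise $v(t)\in\mathbb R^p$ is arbitrary.

A *trajectory* is given by an initial state $x_0\in\mathbb X$ and an input sequence $\boldsymbol w$ in $\mathbb W$. Its state is $x(t;x_0,\boldsymbol w)$. For two trajectories, $\Delta x(t)$, $\Delta w(t)$ and $\Delta h(t)$ denote the differences of their states, inputs and noise-free outputs.

We write $a\oplus b=\max\{a,b\}$, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Time intervals consist of integers, and an empty maximum is zero. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

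**Definition 1 (i-IOSS [7]).** System (1) is *i-IOSS* if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that any two trajectories satisfy, for all $t\ge0$,

$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\gamma_1\big(\max_{\tau<t}|\Delta w(\tau)|\big)\oplus\gamma_2\big(\max_{\tau<t}|\Delta h(\tau)|\big). \tag{2}$$

It is *exponentially i-IOSS* if, for some $c_0\ge1$ and $\lambda_0\in(0,1)$,

$$|\Delta x(t)|\le c_0\Big(\lambda_0^t|\Delta x(0)|\oplus\max_{\tau<t}\lambda_0^{t-\tau-1}\big(|\Delta w(\tau)|\oplus|\Delta h(\tau)|\big)\Big). \tag{3}$$

**Definition 2 (Self-triggered rule).** Let $K$ be the set of sampling instants. The *data* at time $t$ are a prior $\bar x_0\in\mathbb X$, nominal inputs $\bar w(\tau)\in\mathbb W$ for $\tau<t$, and the samples $(\tau,y(\tau))$ with $\tau\in K$, $\tau<t$. A *self-triggered rule* decides whether $t\in K$ as a function of these data. An *estimator* produces $\hat x(t)\in\mathbb X$ as a function of the same data.

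The phrase "for all data" allows arbitrary priors, nominal inputs and sample values. Given data and $\lambda\in(0,1)$, the *misfit* of a trajectory is

$$J_t:=\lambda^t|x_0-\bar x_0|\oplus\max_{\tau<t}\lambda^{t-\tau-1}d(\tau), \tag{4}$$

where

$$d(\tau):=\begin{cases}|w(\tau)-\bar w(\tau)|,&\tau\notin K,\\ |w(\tau)-\bar w(\tau)|\oplus|y(\tau)-h(x(\tau;x_0,\boldsymbol w))|,&\tau\in K.\end{cases}$$

For the true trajectory, $d$ is the size of the input disturbance and the measurement noise. For two trajectories, $\bar J_t$ denotes the larger of their misfits.

An estimator is *robustly stable* if, for some $\gamma\in\mathcal K$ and $\lambda\in(0,1)$, its error always satisfies $|x(t)-\hat x(t)|\le\gamma(J_t)$, with $J_t$ the misfit of the true trajectory. In particular, the error vanishes when the disturbances do.

We use two elementary facts.

- **(F1)** Let $a\ge0$ be a bounded quantity and $J\ge0$ another quantity. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that $J\le\delta$ implies $a\le\varepsilon$. Then $a\le\gamma(J)$ for some $\gamma\in\mathcal K$. Indeed, $s\mapsto\sup\{a:J\le s\}$ is nondecreasing, bounded and tends to zero as $s\to0$.
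- **(F2)** For each $T$ and $\varepsilon>0$ there is $\delta>0$ such that $t\le T$ and $\bar J_t\le\delta$ imply $|\Delta x(t)|\oplus|\Delta h(t)|\le\varepsilon$. This follows from uniform continuity, since the initial states and the inputs before $t$ differ by at most $2\lambda^{-T}\delta$.

## III. Sample-Based i-IOSS Under Self-Triggered Sampling

We first adapt the detectability notion of [1] to sampling sets that depend on the data.

**Definition 3 (Sample-based i-IOSS under a rule).** System (1) is *sample-based i-IOSS under a rule* if there are $\gamma\in\mathcal K$ and $\lambda\in(0,1)$ such that, for all data and any two trajectories,

$$|\Delta x(t)|\le\gamma(\bar J_t),\qquad t\ge0. \tag{5}$$

If the data are generated without error by the first trajectory, then (5) reads

$$|\Delta x(t)|\le\gamma\Big(\lambda^t|\Delta x(0)|\oplus\max_{\tau<t}\lambda^{t-\tau-1}|\Delta w(\tau)|\oplus\max_{\tau\in K,\,\tau<t}\lambda^{t-\tau-1}|\Delta h(\tau)|\Big). \tag{6}$$

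This is the sample-based time-discounted i-IOSS bound of [1], except that $K$ now depends causally on the first trajectory. Example 1 shows that this dependence is unavoidable at low rates. Note that (6) implies (2).

The next lemma is the usual full information argument, cf. [8].

**Lemma 1.** System (1) is sample-based i-IOSS under a rule if and only if this rule admits a robustly stable estimator.

*Proof.* If (5) holds, let $\hat x(t)$ be the state of a trajectory that minimizes $J_t$. A minimizer exists by compactness. Its misfit is at most that of the true trajectory, so (5) gives robust stability. Conversely, any trajectory could have generated the data with a suitable noise $v$. Hence both states lie within $\gamma(\bar J_t)$ of $\hat x(t)$, and (5) holds with $2\gamma$. ∎

### A. Sufficient condition for sample-based i-IOSS at every rate

**Assumption 1.** The sets $\mathbb X$ and $\mathbb W$ are semialgebraic, and $f$ and $h$ are real analytic on neighborhoods of $\mathbb X\times\mathbb W$ and $\mathbb X$.

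This covers, for instance, the rational thyroid model in [1] on any forward invariant box that avoids its poles.

We begin by counting the instants at which an exact measurement can be informative. Put $g_t(x,\boldsymbol w):=h(x(t;x,\boldsymbol w))$.

**Definition 4 (Independent instants).** A set $\{t_1<\dots<t_m\}$ is *independent* if there are an input sequence $\boldsymbol w$, vectors $\eta_1,\dots,\eta_m$ and *witnesses* $x_1,\dots,x_m\in\mathbb X$ such that, for each $k$,

$$g_{t_i}(x_k,\boldsymbol w)=\eta_i\quad(i<k),\qquad g_{t_k}(x_k,\boldsymbol w)\ne\eta_k .$$

Let $m(N)$ be the largest size of an independent subset of $[0,N)$.

This is a zero-tolerance version of the eluder dimension [12]. Subsets of an independent set are independent, with the same witnesses. The shift $\{t_k-t_1\}$ is also independent, with the shifted input and the witnesses $x(t_1;x_k,\boldsymbol w)$.

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, i.e., globally subanalytic. We use the following results [15], [16].

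- Compact subanalytic sets are definable, and definability is preserved by first-order operations. Thus each $g_t$ is definable on $\mathbb X\times\mathbb W^t$.
- A definable set of pairs $(\theta,x)$ is a finite union of analytic cells. Every nonempty fiber of such a cell over $\theta$ is an analytic cell, hence a connected analytic submanifold.
- A definable subset of a cell with empty relative interior has smaller dimension than the cell.

**Lemma 2.** Under Assumption 1, $m(N)/N\to0$ as $N\to\infty$.

Related arguments bound chains of polynomial ideals [13] and show that return times of autonomous algebraic systems are sparse outside arithmetic progressions [14]. Here the bound must be uniform over all input sequences.

*Proof. Part one.* Let $\mathcal A=(A_\theta)$ be a definable family of subsets of $\mathbb X$. Call an infinite sequence $t_1<t_2<\cdots$ *$\mathcal A$-independent* if each initial segment is independent with all its witnesses in a single member of $\mathcal A$. The member, the input and the vectors $\eta_k$ may depend on the segment.

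We show that no such sequence exists, by induction on the largest dimension $d_0$ of a member. The claim is trivial if all members are empty.

Suppose that $(t_k)$ is $\mathcal A$-independent. For the segment of length $m$, fix corresponding $\theta^m$, $\boldsymbol w^m$, $\eta_k^m$ and $x_k^m$. Decompose $\{(\theta,x):x\in A_\theta\}$ into finitely many analytic cells. By a diagonal argument, we may restrict $m$ to an infinite set along which, for each $k$, the cell containing $(\theta^m,x_k^m)$ is eventually constant. One cell $\mathcal M$ occurs in this way for infinitely many indices $k_0<k_1<\cdots$.

Let $\mathcal M_\theta$ be the fiber of $\mathcal M$, and consider the sets

$$A'_{\theta,\boldsymbol w,\eta}:=\{x\in\mathcal M_\theta:\ g_{t_{k_0}}(x,\boldsymbol w)=\eta\},\qquad \boldsymbol w\in\mathbb W^{t_{k_0}},\ \eta\in\mathbb R^p .$$

Keep only the parameters for which this set differs from $\mathcal M_\theta$. The result is a definable family $\mathcal A'$.

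Since $\mathbb X$ is invariant, $g_t(\cdot,\boldsymbol w)$ is analytic on a neighborhood of $\mathbb X$, and hence on the connected manifold $\mathcal M_\theta$. By the identity theorem, each member of $\mathcal A'$ has empty interior in $\mathcal M_\theta$. Its dimension is therefore less than $d_0$.

For any $\ell$ and all large $m$, the witnesses $x^m_{k_0},\dots,x^m_{k_\ell}$ lie in $\mathcal M_{\theta^m}$. The first does not belong to $A'_{\theta^m,\boldsymbol w^m,\eta^m_{k_0}}$, and all the others do. So this set is a member of $\mathcal A'$, and $t_{k_1}<t_{k_2}<\cdots$ is $\mathcal A'$-independent. This contradicts the induction hypothesis.

Taking the family with the single member $\mathbb X$, we conclude that no infinite sequence has all its initial segments independent.

*Part two.* Fix an integer $a\ge1$ and suppose that $m(N)-N/a$ is unbounded above. Take an independent set $\{t_1<\dots<t_m\}\subset[0,N)$ with $m=m(N)$, and let $i$ maximize $t_i-ai$. Then

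$$t_{i+k}-t_i\le ak,\qquad 0\le k\le m-i .$$

Comparison with the index $1$ gives $t_i\ge a(i-1)$, so $m-i\ge m(N)-N/a-1$.

After discarding $t_1,\dots,t_{i-1}$ and shifting, we obtain arbitrarily long independent sets $\{0=s_0<s_1<\cdots\}$ with $s_k\le ak$. These sets form a finitely branching infinite tree. By König's lemma the tree has an infinite branch, which contradicts part one. Hence $\limsup m(N)/N\le1/a$ for every $a$. ∎

We now turn this count into a rule that tolerates disturbances. The rule $R(N,\varepsilon,\delta)$ acts on a window $[s,s+N)$. At time $t$, call a trajectory on $[s,t]$, starting anywhere in $\mathbb X$, *plausible* if

- $|w(\tau)-\bar w(\tau)|\le\delta$ for $s\le\tau<t$, and
- $|y(\tau)-h(x(\tau))|\le\delta$ at every $\tau\in[s,t)$ at which this rule requested a sample.

The rule requests a sample at $t$ if and only if two plausible trajectories satisfy $|\Delta h(t)|>\varepsilon$.

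**Lemma 3.** For all $N$ and $\varepsilon>0$ there is $\delta>0$ such that $R(N,\varepsilon,\delta)$ requests at most $m(N)$ samples, for all data.

*Proof.* Let $s=0$. Suppose that the claim fails along a sequence $\delta\to0$. Passing to a subsequence, we may assume that the requested instants $t_1<\dots<t_m$, with $m>m(N)$, are fixed and that the nominal inputs converge to some $\boldsymbol w$.

For $k<m$, the sample $y(t_k)$ is within $\delta$ of $h(\mathbb X)$, because plausible trajectories exist at time $t_m$. So we may also assume $y(t_k)\to\eta_k$ for $k<m$. Put $\eta_m=0$.

For each $k$, we may assume that the initial states of the pair causing the request at $t_k$ converge. The inputs of this pair converge to $\boldsymbol w$ on $[0,t_k)$. Both limit trajectories have output $\eta_i$ at $t_i$ for $i<k$, and their outputs at $t_k$ differ by at least $\varepsilon$. One of these two outputs is not $\eta_k$, which provides a witness. Thus $\{t_1,\dots,t_m\}$ is independent, contradicting $m>m(N)$. ∎

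A single rule of this kind fixes the accuracy in advance. To handle all disturbance levels at once, we run infinitely many of them at summable rates.

**Theorem 1.** Let Assumption 1 hold. Let $\rho>0$, and let $b(t)\ge0$ be any nondecreasing unbounded sequence. Then there is a self-triggered rule with the following properties.

(a) For all data and all $0\le s\le t$,

$$\#\big(K\cap[0,t)\big)\le\rho t,\qquad \#\big(K\cap[s,t)\big)\le\rho(t-s)+b(t). \tag{7}$$

(b) For each $\lambda\in(0,1)$ there is $\gamma_h\in\mathcal K$ such that, for all data and any two trajectories,

$$|\Delta h(t)|\le\gamma_h(\bar J_t),\qquad t\notin K. \tag{8}$$

*Proof.* For $j\ge1$, Lemma 2 gives $N_j$ with $m(N_j)\le2^{-j}\rho N_j$. Take $\delta_j$ from Lemma 3 for $N_j$ and $\varepsilon=1/j$. Choose strictly increasing times $T_j\ge N_j$ with

$$b(T_j)\ge2\sum_{i\le j}m(N_i).$$

*Level $j$* runs $R(N_j,1/j,\delta_j)$ on each of the windows $[T_j+kN_j,\,T_j+(k+1)N_j)$, $k\ge0$. A sample is taken whenever some level requests it. Only finitely many levels are active at any time.

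Since $T_j\ge N_j$, at most $t/N_j$ windows of level $j$ meet $[0,t)$. This level therefore requests at most $2^{-j}\rho t$ samples in $[0,t)$, and summation gives the first bound in (7).

The interval $[s,t)$ meets at most $(t-s)/N_j+2$ windows of level $j$, and none if $T_j\ge t$. Summing over the levels with $T_j<t$ gives the second bound.

For (b), fix $\varepsilon>0$ and $j\ge1/\varepsilon$. Let $t\ge T_j$, $t\notin K$ and $\bar J_t\le\lambda^{N_j}\delta_j$. By (4), both trajectories are plausible for level $j$ in its current window. This level made no request at $t$, so $|\Delta h(t)|\le\varepsilon$. The times $t<T_j$ are covered by (F2). Now (F1) gives (8). ∎

Inequality (8) plays the role of the sufficient condition (11) in [1]. It is time-discounted, concerns the skipped instants, and contains a decaying term in the initial states. It leads to our main result.

**Theorem 2.** Under Assumption 1, the following are equivalent.

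1. System (1) is i-IOSS.
2. For every $\rho$ and $b$ as in Theorem 1, system (1) is sample-based i-IOSS under a self-triggered rule satisfying (7).
3. For every such $\rho$ and $b$, there is a self-triggered rule satisfying (7) that admits a robustly stable estimator.

*Proof.* Statements 2 and 3 are equivalent by Lemma 1, and 2 implies 1 by (6).

Assume 1 and use the rule of Theorem 1, with any $\lambda$. Given $\varepsilon>0$, choose $M$ with $\beta(\operatorname{diam}\mathbb X,M)\le\varepsilon$. Let $t\ge M$ and $\tau\in[t-M,t)$. By (4), $\bar J_\tau\le\lambda^{-M}\bar J_t$. Using (4) for the inputs and the sampled outputs, and (8) for the skipped outputs, we obtain

$$|\Delta w(\tau)|\oplus|\Delta h(\tau)|\le2\lambda^{-M}\bar J_t\oplus\gamma_h(\lambda^{-M}\bar J_t).$$

Apply (2) from the initial time $t-M$. It gives $|\Delta x(t)|\le\varepsilon$ whenever $\bar J_t$ is below a threshold that is independent of $t$, of the data and of the trajectories. The times $t<M$ are covered by (F2), and (F1) gives (5). ∎

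**Remark 1.** The rule depends only on the model and on the budget. It requires neither the functions in (2) nor a bound on the disturbances, and one may take $\rho$ and the growth of $b$ as small as desired. The price is paid in the gain $\gamma$, for which the proof gives no explicit bound.

### B. Necessity of an unbounded burst allowance

The term $b(t)$ limits bursts of samples. In Theorem 1 it cannot be replaced by a constant when $\rho<1$.

**Proposition 1.** Consider $x_1(t+1)=w(t)$, $x_2(t+1)=x_2(t)$ and $h(x)=x_1x_2$ on $\mathbb X=[0,1]^2$, $\mathbb W=[0,1]$. For every $m$, any rule satisfying (8) takes $m$ consecutive samples for some data.

*Proof.* Choose $1=a_m>\dots>a_0>0$ with $\gamma_h(a_{k-1})<a_k$, and choose $T$ with $\lambda^T\le a_0$. Let the prior and all samples be zero. Let $\bar w(T+k-1)=a_k$ for $1\le k\le m$, and $\bar w=0$ otherwise.

The trajectories from $(0,0)$ and $(0,1)$ with this input satisfy $\bar J_{T+k}\le a_{k-1}$ and $|\Delta h(T+k)|=a_k$. By (8), $T+k\in K$ for $1\le k\le m$. ∎

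## IV. Sample-Based Exponential i-IOSS

Under exponential detectability, analyticity is not needed. The budget can also be imposed on every window, and its optimal order can be determined.

**Assumption 2.** The set $\mathbb X$ is the closure of its interior. The maps $f$ and $h$ extend to continuously differentiable maps on $\mathbb R^n\times\mathbb R^q$ and $\mathbb R^n$ with locally Lipschitz derivatives.

### A. Sufficient number of samples

Let (3) hold, and fix $\mu,\kappa$ with $\lambda_0<\mu<\kappa^3<1$. We use an extended Kalman filter with exponential weighting [17] and a variance-based trigger [11]. The essential point is that the threshold grows exponentially. Samples are counted by a determinant argument as in online row sampling [18].

Start from $z(0)\in\mathbb X$ and $P(0)=I$. At time $k$, put $A_k=\partial_xf(z(k),\bar w(k))$ and $C_k=\partial h(z(k))$. Take a sample if and only if

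$$|C_kP(k)C_k^\top|>\kappa^{-2k}. \tag{9}$$

If a sample is taken, set

$$Q_k=(P(k)^{-1}+C_k^\top C_k)^{-1},\qquad \zeta_k=Q_kC_k^\top\big(y(k)-h(z(k))\big).$$

Otherwise, set $Q_k=P(k)$ and $\zeta_k=0$. In both cases,

$$z(k+1)=f(z(k),\bar w(k))+A_k\zeta_k,\qquad P(k+1)=\mu^{-2}A_kQ_kA_k^\top+I .$$

Write $e=x-z$, and let $d$ refer to the true trajectory.

**Lemma 4.** Let Assumption 2 and (3) hold. There are $c_1,c_2,c_3,r_1>0$ with the following property. Let $N\ge2$ and $k\le N$, suppose that $d(\tau)\le D$ for $\tau<k$, and suppose that

$$\sigma:=|e(0)|\oplus c_2\kappa^{-3N}D\le r_1 .$$

Then $|e(k)|\le c_1\kappa^{2k}\sigma$, and the filter takes at most $c_3\log N$ samples in $[0,k)$.

*Proof.* The letter $c$ denotes constants that depend only on the system, $\mu$ and $\kappa$. Call a time $\tau$ *close* if $|e(\tau)|\oplus|w(\tau)-\bar w(\tau)|\le r$, where $r\le1$ is fixed in part one. At close times, $A_\tau$ and $C_\tau$ are uniformly bounded.

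*Part one: linearization.* Differentiate (3) with respect to an interior initial state, with equal inputs. By continuity, the resulting inequality holds along every trajectory in $\mathbb X$. Thus, if $A^\circ_\tau$ and $C^\circ_\tau$ are the Jacobians along the true trajectory, each solution of $\xi(\tau+1)=\mu^{-1}A^\circ_\tau\xi(\tau)$ satisfies

$$|\xi(s+L)|\le c_0(\lambda_0/\mu)^L|\xi(s)|+c_0\mu^{-L}\max_{s\le\tau<s+L}|C^\circ_\tau\xi(\tau)| .$$

Fix $L$ with $c_0(\lambda_0/\mu)^L\le1/4$. Suppose that all times in $[s,s+L)$ are close, and consider a solution of

$$\xi(\tau+1)=\mu^{-1}A_\tau\xi(\tau)+u(\tau). \tag{10}$$

On $[s,s+L]$, it differs from the preceding solution with the same $\xi(s)$ by at most $c(r|\xi(s)|+\max|u|)$. Also $|C_\tau-C_\tau^\circ|\le cr$. For sufficiently small $r$, we therefore have

$$|\xi(s+L)|\le\tfrac12|\xi(s)|+c\max_{s\le\tau<s+L}\big(|C_\tau\xi(\tau)|+|u(\tau)|\big). \tag{11}$$

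*Part two: covariance.* Put $|\xi|_P=(\xi^\top P^{-1}\xi)^{1/2}$, and suppose that all times before $j$ are close.

By the recursion for $P$, every vector with $|\xi|_{P(\tau+1)}\le1$ has the form $\mu^{-1}A_\tau\xi'+u$ with $|\xi'|_{Q_\tau}\le1$ and $|u|\le1$. Since $Q_\tau\preceq P(\tau)$, also $|\xi'|_{P(\tau)}\le1$. Moreover, $|C_\tau\xi'|\le\kappa^{-\tau}$. At skipped times this follows from (9), and at sampled times from $C_\tau Q_\tau C_\tau^\top\preceq I$.

Going backward, each $\xi(j)$ with $|\xi(j)|_{P(j)}\le1$ is the endpoint of a solution of (10) with $|\xi(0)|\le1$, $|u(\tau)|\le1$ and $|C_\tau\xi(\tau)|\le\kappa^{-j}$. Iterate (11), and use the boundedness of $A_\tau$ on the remaining fewer than $L$ steps. This gives

$$P(j)\preceq c_1^2\kappa^{-2j}I. \tag{12}$$

*Part three: error.* At a close time $j$, Taylor's formula gives

$$x(j+1)-f(z(j),\bar w(j))=A_je(j)+r_x$$

and, if a sample is taken, $y(j)-h(z(j))=C_je(j)+r_y$. Put $r_y=0$ otherwise. Then $|r_x|+|r_y|\le c(d(j)+|e(j)|^2)$.

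Let $e^+=e(j)-\zeta_j$, so that $e(j+1)=A_je^++r_x$. At a sampled time, $e^+=Q_j(P(j)^{-1}e(j)-C_j^\top r_y)$. We use the fact that $|(BB^\top)^{-1/2}B|=1$ for any $B$ of full row rank. Apply it to $[P(j)^{-1/2},\,-C_j^\top]$ and to $[\mu^{-1}A_jQ_j^{1/2},\,I]$. With $V(j)=|e(j)|_{P(j)}$, this gives

$$|e^+|_{Q_j}^2\le V(j)^2+|r_y|^2,\qquad V(j+1)^2\le\mu^2|e^+|_{Q_j}^2+|r_x|^2 .$$

Both inequalities also hold at skipped times. Hence

$$V(j+1)\le\mu V(j)+c\big(d(j)+|e(j)|^2\big). \tag{13}$$

We show by induction on $j\le k$ that $V(j)\le\kappa^{3j}\sigma$ and that all times before $j$ are close. This holds for $j=0$. If it holds for $j$, then (12) gives $|e(j)|\le c_1\kappa^{2j}\sigma$. For $j<k$ we also have $d(j)\le\kappa^{3j}\sigma/c_2$. Choose $c_2\ge1$ large and $r_1$ small, such that

$$(c_1\oplus1)\,r_1\le r,\qquad \mu+c/c_2+c\,c_1^2r_1\le\kappa^3 .$$

Then $j$ is close, and (13) gives $V(j+1)\le\kappa^{3(j+1)}\sigma$. This proves the error bound.

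*Part four: count.* Since $P\succeq I$, we have $Q_\tau^{-1}\preceq I+C_\tau^\top C_\tau$. Thus, for $\tau<k$,

$$\det P(\tau+1)=\det Q_\tau\,\det\big(Q_\tau^{-1}+\mu^{-2}A_\tau^\top A_\tau\big)\le c\det Q_\tau .$$

At a sampled time, (9) gives

$$\det Q_\tau=\frac{\det P(\tau)}{\det(I+C_\tau P(\tau)C_\tau^\top)}\le\kappa^{2\tau}\det P(\tau).$$

Since $\det P(j)\ge1=\det P(0)$, taking logarithms yields

$$\sum_{\tau\in K,\ \tau<j}\tau\le cj,\qquad j\le k .$$

Each set $[2^i,2^{i+1})\cap[0,k)$ therefore contains at most $2c$ samples. Summing over $i$ and allowing for a sample at time $0$ completes the proof. ∎

Lemma 4 is local. We make it global by restarting the filter from a short optimization-based estimate.

**Theorem 3.** Let Assumption 2 hold and let system (1) be exponentially i-IOSS. Then there are $c>0$ and $\lambda\in(0,1)$ with the following property. For every $N\ge2$, there are a self-triggered rule and an estimator such that

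(a) for all data, at most $c\log N$ samples are taken in any $N$ consecutive instants;

(b) $|x(t)-\hat x(t)|\le \exp(cN)\,J_t$ for all $t$, where $J_t$ is the misfit of the true trajectory.

*Proof.* Take $\lambda=\kappa$, and fix $L_0$ with $2c_0\lambda_0^{L_0}\operatorname{diam}\mathbb X\le r_1$. Assume for now that $N>L_0$. Divide time into epochs starting at $t_i=iN$, and put $\hat x(0)=\bar x_0$. Let $\varepsilon_i$ be the estimation error at $t_i$, and let $D_i(k)$ be the maximum of $d$ on $[t_i,t_i+k)$.

Sample the first $L_0$ instants of each epoch. At time $t_i+k$ with $k\le L_0$, estimate the state by minimizing the misfit over the current epoch, with discount $\lambda_0$ and prior $\hat x(t_i)$. By (3) and optimality, the error is at most $2c_0(\lambda_0^k\varepsilon_i\oplus D_i(k))$.

From time $t_i+L_0$, run the filter from this estimate, with its clock reset to zero. Once it has taken $\lfloor c_3\log N\rfloor$ samples in the epoch, ignore further requests. Output a point of $\mathbb X$ nearest to $z$, which at most doubles the error. Any $N$ consecutive instants meet at most two epochs, so (a) holds.

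For (b), let $L_0<k\le N$. If $(2c_0\oplus c_2)\kappa^{-3N}D_i(k)\le r_1$, then Lemma 4 applies up to time $t_i+k$, and it shows that no request has been ignored. Otherwise, the error is at most $\operatorname{diam}\mathbb X$, which is at most a constant multiple of $\kappa^{-3N}D_i(k)$. Together with the bound for $k\le L_0$, this gives

$$|x(t_i+k)-\hat x(t_i+k)|\le c_4\big(\kappa^{2k}\varepsilon_i\oplus\kappa^{-3N}D_i(k)\big),\qquad0\le k\le N, \tag{14}$$

with $c_4\ge1$ independent of $N$.

Suppose that $c_4\kappa^N\le1$. We have $D_i(k)\le\kappa^{-N}J_{t_i+k}$ and $\kappa^kJ_{t_i}\le J_{t_i+k}$. Induction in (14) then gives $\varepsilon_i\le c_4\kappa^{-4N}J_{t_i}$. One more use of (14) bounds the error at every time $t$ by $c_4^2\kappa^{-4N}J_t$.

For the finitely many remaining $N$, sample at every instant and minimize the misfit. By (3), the error is then at most $2c_0J_t$. Enlarging $c$ completes the proof. ∎

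The discount $\lambda$ does not depend on $N$, so only the gain deteriorates as samples become rarer.

### B. Necessary number of samples

The lower bounds need much less than robust stability. Call an estimator *convergent* if, for each prior and nominal input, its error tends to zero uniformly in $x(0)$ when $w=\bar w$ and $v=0$. Every robustly stable estimator is convergent.

Given data, let $S(t)$ be the set of states $x(t;x_0,\bar{\boldsymbol w})$ of all trajectories whose outputs equal the samples taken before $t$. All these trajectories lead to the same estimate at time $t$. A convergent estimator therefore forces $\operatorname{diam}S(t)\to0$. From now on, we use *zero data*, meaning that the prior and all samples are zero.

**Theorem 4.** For each integer $\nu\ge2$, there is a planar, exponentially i-IOSS system of class $C^\nu$ that satisfies Assumption 2 and has the following property. For every rule that admits a convergent estimator, there are noise-free data and a time $s_0$ such that

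$$\#\big(K\cap[s_0,s_0+N)\big)\ge\Big\lfloor\frac{\log(N/2)}{\log(\nu+4)}\Big\rfloor\qquad\text{for all }N\ge2 .$$

*Proof.* Let $\mathbb X=\mathbb W=[0,1]^2$, $h(x)=x_1$ and $(a)_+=a\oplus0$, and define

$$f(x,w)=\Big(w_1(x_2-w_2)_+^{\nu+1}+4(1-w_1)x_1(1-x_1),\ \ \tfrac12(x_1+x_2)\Big).$$

We have $|\Delta x_2(t+1)|\le\frac12|\Delta x_2(t)|+\frac12|\Delta h(t)|$. Also, $|\Delta x_1(t+1)|$ is at most a constant times $|\Delta x_2(t)|+|\Delta h(t)|+|\Delta w(t)|$. Hence (3) holds. The origin is an equilibrium for every input, so zero data are noise-free.

We construct the input in rounds. A round of *type $k$* starts at a time $s$ with $S(s)\supset\{0\}\times[0,2^{-k}]$. Put $n_k=(\nu+1)(k+1)$. The round applies the input $(1,2^{-k-1})$ once, then $(0,0)$ for $n_k$ steps, and finally $(1,1)$ once. The first round has type $1$.

Suppose that the round contains a sample. Trajectories starting in $\{0\}\times[0,2^{-k-1}]$ keep $x_1=0$, so they agree with all samples, while $x_2$ is halved at each step. The next round can thus be given the type $k'=k+n_k+3$.

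Suppose instead that the round contains no sample. After the first step, the trajectories starting in $\{0\}\times[0,2^{-k}]$ have values of $x_1$ that cover $[0,2^{-n_k}]$. The image of $[0,\ell]$ under $a\mapsto4a(1-a)$ contains $[0,\min\{1,2\ell\}]$. So after $n_k$ more steps, the values of $x_1$ cover $[0,1]$. The last step sets $x_1=0$ and, by connectedness, makes $x_2$ cover $[0,1/2]$. The next round is given type $1$.

Since the rule is deterministic, this defines one input sequence. As $\operatorname{diam}S(t)\to0$, only finitely many rounds contain no sample. Hence there is a round of type $1$, starting at some $s_0$, from which on every round contains a sample.

A round of type $k$ lasts fewer than $k'-k$ steps, and $k'+1\le(\nu+4)(k+1)$. The first $i$ rounds from $s_0$ therefore last at most $2(\nu+4)^i$ steps. They contain at least $i$ samples, which proves the claim. ∎

## V. Examples

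Fix any $\rho\in(0,1)$. In each example below, no convergent estimator exists if the sampling set is required to satisfy

$$\limsup_{t\to\infty}\frac{\#(K\cap[0,t))}{t}\le\rho. \tag{15}$$

**Example 1 (Fixed schedules fail for analytic, exponentially i-IOSS systems).** On $\mathbb X=[0,1]^2$ and $\mathbb W=[0,1]$, let

$$h(x)=x_1x_2,\qquad f(x,w)=\Big(w,\ \tfrac12x_2+\tfrac12\tanh(Mh(x))\Big),$$

where $(M/4)^{1-\rho}>2^\rho$. Since $x_2$ is a contraction driven by the output, (3) holds.

Let $K$ be fixed in advance and satisfy (15). Choose $x_1(0)$ and the input so that $x_1(t)=0$ for $t\in K$ and $x_1(t)=1$ otherwise. All samples are zero, both for $x_2(0)=0$ and for $x_2(0)=1$. In the first case, $x_2\equiv0$.

In the second case, $x_2$ stays positive. If it tended to zero, it would eventually be halved at sampled instants and multiplied by at least $M/4$ at all others. By (15) it would then diverge, a contradiction. So no estimator converges for both trajectories. In contrast, Theorems 2 and 3 both apply to this system.

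**Example 2 (Theorem 2 fails for $C^\infty$ systems).** Let $\mathbb X=[0,1]$, with no input. Let $f$ be a smooth increasing bijection of $\mathbb X$ with $f(x)=2x$ on $[0,1/4]$.

Choose $\rho'\in(\rho,1)$ and an integer $R\ge3$ with $1-1/R>\rho'$. Put $B_k=\{R^{k-1}+1,\dots,R^k\}$ for $k\ge1$. Take a Cantor set $\mathcal C\subset[3/8,1/2]$ and a homeomorphism $a\mapsto(n_k(a))_k$ from $\mathcal C$ onto $\prod_kB_k$. The set

$$Z=\{0\}\cup\{2^{-j}a:\ a\in\mathcal C,\ j\ge1,\ j\ne n_k(a)\text{ for all }k\}$$

is closed, because each $n_k$ is locally constant. Let $\chi\ge0$ be a $C^\infty$ function with zero set $Z$, and put $h(x)=(\chi(x),x\chi(x))$. Two distinct states have equal outputs only if both lie in $Z$.

We first verify i-IOSS. Suppose that two trajectories on the nonpositive times have equal outputs at all negative times and differ at time $0$. Since $f$ is injective, they differ at all times, so both lie in $Z$ at all negative times. One of them is nonzero. Its past contains a point $2^{-n_k(a)}a\notin Z$, which is a contradiction.

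By compactness, for each $\varepsilon>0$ there are therefore $M$ and $\delta>0$ such that $|\Delta h|\le\delta$ on $[t-M,t)$ implies $|\Delta x(t)|\le\varepsilon$. Using continuity for $t<M$ and (F1), we obtain

$$|\Delta x(t)|\le\gamma\big(2^{-t}|\Delta x(0)|\oplus\max_{\tau<t}|\Delta h(\tau)|\big)$$

for some $\gamma\in\mathcal K$. This implies (2).

Now let a self-triggered rule produce $K$ on zero data, and assume (15). The sequence $\rho't-\#(K\cap[0,t))$ tends to infinity, so it attains its running maximum at infinitely many times $T$. For such $T$,

$$\#\big(K\cap[T-j,T)\big)\le\rho'j,\qquad1\le j\le T .$$

If $R^k\le T$, then $\#B_k>\rho'R^k$ yields some $n_k\in B_k$ with $T-n_k\notin K$. If $R^k>T$, put $n_k=R^k$. Let $a\in\mathcal C$ correspond to this sequence. The trajectory $x(t)=2^{t-T}a$, $t\le T$, lies in $Z$ at every sampling instant before $T$. Hence $0,a\in S(T)$ and $\operatorname{diam}S(T)\ge3/8$ for infinitely many $T$.

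**Example 3 (Theorem 3 fails for Lipschitz systems).** Let $\mathbb X=[0,1]$, with no input. Cover $(0,1]$ by the blocks $[a,3a]$, where $a=3^{-k}$ and $k\ge1$. On each block, let $\varphi(x)$ be the distance from $x$ to $\{a,2a,3a\}$.

Put $g=\varphi/2$ on the intervals $[a,2a]$ and $h=\min\{1,M\varphi\}$ on the intervals $[2a,3a]$. Both functions are zero elsewhere. Choose $M$ with $(M/18)^{1-\rho}>36^\rho$, and let $f=g+h$. The system is Lipschitz and satisfies $|\Delta x(t+1)|\le\frac12|\Delta x(t)|+|\Delta h(t)|$, so it is exponentially i-IOSS.

Use zero data, and suppose that $S(t)\supset[0,\ell(t)]$, starting from $\ell(0)=1$. This interval contains a block with $a>\ell(t)/9$.

- If $t\in K$, the states in $[a,2a]$ agree with the sample, and we may take $\ell(t+1)=\ell(t)/36$.
- If $t\notin K$, the image of $[2a,3a]$ allows $\ell(t+1)=\min\{1,M\ell(t)/18\}$.

If $\ell(t)$ tended to zero, it would eventually be multiplied by $1/36$ or $M/18$ at each step, and (15) would make it diverge. Hence $\operatorname{diam}S(t)$ does not tend to zero.

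## VI. Conclusion

We studied how many self-triggered measurements a detectable system on compact sets requires. For analytic systems on semialgebraic sets, i-IOSS alone guarantees sample-based i-IOSS and robust state estimation at every positive average rate. For exponentially i-IOSS systems under Assumption 2, the worst-case number of samples needed per $N$ steps has order $\log N$. Fixed schedules, smoothness without exponential detectability, and exponential detectability without differentiability do not guarantee any rate below one.

Two questions remain open. Proposition 1 rules out a constant burst allowance in Theorem 1, but we do not know whether a constant allowance is possible in Theorem 2. In addition, the rule of Section III requires global optimization over trajectories, and tractable versions with explicit gains would be valuable.
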